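# Controlled Stochastic Evolution Equations of Jump Type beyond Super-Parabolicity: Solvability Threshold, Optimal Control and Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the super-parabolic condition $\eta\eta^*+\kappa I\le 2a$ can be relaxed in the linear-quadratic Cauchy problem of Tang and Meng, where one unconstrained control enters the drift, the Brownian term and a jump term of total intensity $m$. The work has three parts.

First, we show that the equation has an energy solution for all data and a suitable control if $2a-\frac{m}{1+m}\eta\eta^*$ is uniformly positive definite. This condition is also necessary when $a,\eta$ are adapted to the Brownian motion alone. If $a,\eta$ in addition switch at the jumps among finitely many reachable regimes, and are uniformly continuous in each, the exact condition is that an explicit matrix has spectral radius uniformly less than one.

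Second, whenever the equation is solvable in this sense, there is a unique optimum in the closure of the energy solutions, and the maximum principle and verification theorem hold, although the uncontrolled equation may be ill-posed.

Third, for coefficients that are constant in each regime, without lower order terms, we prove that finite cost is attainable from every initial state and regime only below the same threshold.

## 1 Introduction

This paper concerns the controlled equation

$$
dX=(AX+u)\,dt+(BX+u)\,dW+\int_E(\Gamma X+u)\,\tilde\mu(de,dt),\qquad X(0)=\xi, \tag{1.1}
$$

in $L^2(\mathbb R^d)$, with the cost

$$
J=\mathbb E\Big[\|X(T)\|^2+\int_0^T\big(\|X\|^2+\|u\|^2\big)dt\Big]. \tag{1.2}
$$

Here $W$ is a one-dimensional Brownian motion and $\tilde\mu$ is a compensated Poisson measure whose characteristic measure $\nu$ has finite mass $m=\nu(E)$. The operators are

$$
A\phi=\operatorname{div}(a\nabla\phi)+b\cdot\nabla\phi+c\phi,\qquad B\phi=\eta\cdot\nabla\phi+\rho\phi .
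$$

All coefficients are bounded and random, and $a$ is uniformly elliptic.

This is the problem of Tang and Meng [17, Section 8]. They write the gradient noise as $\operatorname{div}(\eta\phi)$, which has the above form when $\operatorname{div}\eta$ is bounded. Under the super-parabolic condition

$$
\eta\eta^*+\kappa I\le 2a \tag{1.3}
$$

they express the optimal control through the adjoint processes as

$$
\bar u=-\tfrac12\Big(p+q+\int_E r(e)\,\nu(de)\Big). \tag{1.4}
$$

Condition (1.3), its abstract form, or its degenerate version $\kappa=0$ is the usual hypothesis for control and backward equations with gradient noise; see [20], [6], [7]. The variational theory with jumps has recently been extended to delay equations [13]. The infinite-dimensional linear-quadratic theories in [10], [15], [16] also start from a state equation that is well posed for each control. For uncontrolled equations, the role of parabolicity is examined in [2], and solutions without it are constructed in weighted Wiener chaos spaces in [14].

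In finite dimensions, it is classical that noise depending on the state and the control produces thresholds for stabilization on an infinite horizon [1], [18]. Regime-dependent quadratic Lyapunov functions are standard there [3]; recent work on regime-switching jump diffusions includes [5], [19]. On a finite horizon, however, such systems have finite cost for every square-integrable control; see for instance [4]. We have not found an earlier result locating the solvability threshold of a controlled equation with gradient noise outside the parabolic range.

Our aim is to find this threshold for (1.1). The feedback $u=-\theta\,\eta\cdot\nabla X$ removes part of the Brownian gradient noise but puts it into the jump term. Since

$$
\min_\theta\{(1-\theta)^2+m\theta^2\}=\frac m{1+m},
$$

one expects (1.3) to be replaced by

$$
\frac m{1+m}\,\eta\eta^*+\kappa' I\le 2a\quad\text{for some }\kappa'>0. \tag{1.5}
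$$

We call the system *solvable by control* if, for all initial values and forcing terms, some control yields an energy solution. We prove that (1.5) implies this property for arbitrary predictable coefficients. It is also necessary when $a,\eta$ are adapted to $W$ alone, even if they are merely measurable.

Condition (1.5) is no longer necessary once the coefficients react to the jumps. Suppose that a jump moves them from $(a_j,\eta_j)$ to $(a_l,\eta_l)$ at rate $\nu_{jl}$. For finitely many reachable regimes, each with uniformly continuous $W$-adapted coefficients, the exact condition is that the matrices

$$
\bigg(\Big(\frac{(\eta_j\cdot k)^2}{2\,k\cdot a_jk}-1\Big)^{+}\nu_{jl}\bigg)_{j,l},\qquad |k|=1,
$$

have spectral radius uniformly less than one (Theorem 3.1). In particular, one regime may carry arbitrarily large gradient noise.

Solvability by control is enough for (1.4) to characterize the optimum over the closure of the energy solutions (Theorems 5.1 and 5.2). For coefficients that are constant in each regime, without lower order terms, we also show that the control problem itself fails from the threshold on, even for distributional states. Strictly above it, and for a suitable initial regime, no nonzero compactly supported initial value has finite cost (Theorem 6.1).

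Several tools are borrowed. Minimizing over control–state pairs for an ill-posed equation is the approach of Lions [12]. Parameter extension is used as in [17], freezing of coefficients is classical, and testing with oscillatory functions goes back to Lax [11]. The main new ingredient is the dual process of Lemma 3.3, which is built from a Perron vector and has a modulus independent of $W$.

Section 2 fixes notation. Section 3 proves the solvability criterion. Section 4 formulates the control problem, and Section 5 proves the maximum principle and the verification theorem. Section 6 contains the lower bound. Section 7 gives examples, which also show that the continuity hypothesis and the passage to the closure are both needed.

## 2 Notations and Itô Formula

Let $W$ and the Poisson measure $\mu$ be independent, and let $\{\mathscr F_t\}$ be their augmented natural filtration. We write $\mathscr P$ for its predictable $\sigma$-field, and $\mathscr F^W_t$, $\mathscr P^W$ for the corresponding objects generated by $W$ alone.

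Put $V=H^1(\mathbb R^d)$ and $H=L^2(\mathbb R^d)$. The norm and inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$, the duality of $V^*$ and $V$ is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\nu$ is the norm of $L^2(E,\nu;H)$. Let $\mathbb V,\mathbb H,\mathbb V^*,\mathbb H_\nu$ be the spaces of predictable, $dt\times d\mathbb P$ square-integrable processes with values in $V,H,V^*,L^2(E,\nu;H)$ respectively. In stochastic integrals, càdlàg processes are evaluated at their left limits. A hat denotes the unitary Fourier transform, and $\operatorname{spr}$ denotes the spectral radius.

The space of data is $\mathcal D=H\times\mathbb V^*\times\mathbb H\times\mathbb H_\nu$. Let $\mathcal X$ consist of those $X\in\mathbb V$ that can be written in $V^*$ as

$$
X(t)=X(0)+\int_0^tF_X\,ds+\int_0^tG_X\,dW+\int_0^t\!\!\int_ER_X\,\tilde\mu(de,ds)
$$

with $\partial X:=(X(0),F_X,G_X,R_X)\in\mathcal D$. It is a Hilbert space with $\|X\|_{\mathcal X}^2=\|X\|_{\mathbb V}^2+\|\partial X\|_{\mathcal D}^2$.

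We use the Itô formula of Gyöngy and Krylov [9]; see also [17, Lemma 2.1].

**Lemma 2.1.** *Each $X\in\mathcal X$ has an $H$-valued càdlàg version with $\mathbb E\sup_t\|X(t)\|^2\le C\|X\|_{\mathcal X}^2$, and*

$$
d\|X\|^2=\big[2\langle F_X,X\rangle+\|G_X\|^2+\|R_X\|_\nu^2\big]dt+2(G_X,X)\,dW+\int_E\big[\|R_X\|^2+2(X,R_X)\big]\tilde\mu(de,dt).
$$

By polarization, for $X,Y\in\mathcal X$,

$$
\mathbb E(X(T),Y(T))=(X(0),Y(0))+\mathbb E\int_0^T\Big[\langle F_X,Y\rangle+\langle F_Y,X\rangle+(G_X,G_Y)+\int_E(R_X,R_Y)\,d\nu\Big]dt. \tag{2.1}
$$

## 3 Controlled Evolution Equation with Jumps

### 3.1 Main result

The following assumption is in force throughout.

**Assumption 3.1.** The coefficients $a,b,c,\eta,\rho$ are $\mathscr P\otimes\mathscr B(\mathbb R^d)$-measurable, and $\Gamma$ is $\mathscr P\otimes\mathscr B(E)\otimes\mathscr B(\mathbb R^d)$-measurable. All are bounded by a constant $K$. The matrix $a$ is symmetric and $a\ge\kappa I$ for some $\kappa>0$.

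Define a bounded operator $L:\mathcal X\times\mathbb H\to\mathcal D$ by

$$
L(X,u)=\partial X-(0,\;AX+u,\;BX+u,\;\Gamma X+u).
$$

Thus $L(X,u)=(\xi,f,g,h)$ is equation (1.1) with the forcing terms $f,g,h$ added to its three integrands.

**Definition 3.1.** The system is *solvable by control* if $L$ is onto.

In that case the open mapping theorem provides, for each $D\in\mathcal D$, a pair with

$$
L(X,u)=D,\qquad \|X\|_{\mathcal X}+\|u\|_{\mathbb H}\le C\|D\|_{\mathcal D}. \tag{3.1}
$$

Let $S$ be a finite set of regimes and $\psi:S\times E\to S$ a Borel map. The regime process $\alpha$ starts at a fixed point of $S$ and is constant between the atoms of $\mu$. At an atom $(t,e)$ it takes the value $\psi(\alpha(t-),e)$. Put

$$
\nu_{jl}=\nu\{e:\psi(j,e)=l\},
$$

including the case $l=j$, so that $\sum_l\nu_{jl}=m$. A regime $j$ is *reachable* if $\mathbb P(\alpha(t)=j)>0$ for all $t>0$.

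For a tuple $\mathbf v=(a_j,\eta_j)_{j\in S}$ of positive definite matrices and vectors, and for $k\in\mathbb R^d\setminus\{0\}$, set

$$
\mathfrak a_j=k\cdot a_jk,\qquad \mathfrak b_j=\eta_j\cdot k,\qquad \gamma_j=\Big(\frac{\mathfrak b_j^2}{2\mathfrak a_j}-1\Big)^+,
$$

$$
M(\mathbf v,k)=(\gamma_j\nu_{jl})_{j,l\in S},\qquad \Lambda(\mathbf v)=\max_{|k|=1}\operatorname{spr}M(\mathbf v,k).
$$

The function $\Lambda$ is continuous.

**Assumption 3.2.** We have $a=a_{\alpha(t-)}(t,\omega,z)$ and $\eta=\eta_{\alpha(t-)}(t,\omega,z)$. Each pair $(a_j,\eta_j)$ is $\mathscr P^W\otimes\mathscr B(\mathbb R^d)$-measurable and obeys the bounds of Assumption 3.1.

Under this assumption $\mathbf v=(a_j,\eta_j)_j$ is a function of $(t,\omega,z)$. Its essential range $\mathcal K$ is compact, and we put

$$
\Lambda^*=\operatorname*{ess\,sup}_{t,\omega,z}\Lambda(\mathbf v(t,\omega,z))=\max_{\mathcal K}\Lambda .
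$$

**Theorem 3.1.**

*(i) Suppose that $\eta\eta^*\le2(1+\bar\gamma_j)a$ a.e. on $\{\alpha(t-)=j\}$, for constants $\bar\gamma_j\ge0$ with $\operatorname{spr}(\bar\gamma_j\nu_{jl})<1$. Then the system is solvable by control.*

*(ii) Let Assumption 3.2 hold, and let $\mathbf v$ be uniformly continuous in $(t,z)$, uniformly in $\omega$. If $\Lambda^*<1$, the system is solvable by control.*

*(iii) Let Assumption 3.2 hold, and let every regime be reachable. If the system is solvable by control, then $\Lambda^*<1$.*

With one regime, the hypothesis of (i) says that $\eta\eta^*\le2(1+\bar\gamma)a$ for some $\bar\gamma\ge0$ with $m\bar\gamma<1$. By Assumption 3.1 this is equivalent to (1.5). Under Assumption 3.2 it is also equivalent to $\Lambda^*<1$. Hence (1.5) is always sufficient, and it is necessary and sufficient when $a,\eta$ are $\mathscr P^W\otimes\mathscr B(\mathbb R^d)$-measurable.

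### 3.2 Sufficiency

For $\lambda\ge1$, give $V$ the norm $\|\phi\|_\lambda^2=\|\nabla\phi\|^2+\lambda\|\phi\|^2$ and $V^*$ the dual norm $\|\cdot\|_{*,\lambda}$. Write $\mathbb V_\lambda$ and $\mathcal D_\lambda$ for the spaces so renormed. Note that

$$
\|\phi\|\le\lambda^{-1/2}\|\phi\|_\lambda,\qquad \|\phi\|_{*,\lambda}\le\lambda^{-1/2}\|\phi\|,\qquad \|\operatorname{div}\Phi\|_{*,\lambda}\le\|\Phi\|. \tag{3.2}
$$

We first treat the shifted principal part

$$
L^0_\lambda(X,u)=\partial X-\big(0,\;\operatorname{div}(a\nabla X)-\lambda X,\;\eta\cdot\nabla X+u,\;u\big).
$$

**Lemma 3.2.** *Let $w_j(k)$, $j\in S$, be even Borel functions with $1\le w_j\le\bar w$, acting as Fourier multipliers. Put $N_j=\sum_l\nu_{jl}w_l$ and $\theta_j=w_j/(w_j+N_j)$. Suppose that there is $\delta>0$ such that, for a.e. $(t,\omega)$ and $j=\alpha(t-)$,*

$$
-2(a\nabla\phi,w_j\nabla\phi)+\big(\theta_jN_j(\eta\cdot\nabla\phi),\eta\cdot\nabla\phi\big)\le-\delta\|\nabla\phi\|^2,\qquad\phi\in V. \tag{3.3}
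$$

*Then for $\lambda\ge\lambda_0$ the operator $L_\lambda^0$ has a linear right inverse $D\mapsto(X,u)$ with*

$$
\|X\|_{\mathbb V_\lambda}+\|u\|_{\mathbb H}\le C_0\|D\|_{\mathcal D_\lambda}.
$$

*The constants $\lambda_0,C_0$ depend only on $\bar w,\delta,K,m$.*

*Proof.* Let $D=(\xi,f,g,h)$ and $s\in[0,1]$. With $Y=\eta\cdot\nabla X$ and $j=\alpha(t-)$, consider the equation $X(0)=\xi$,

$$
F_X=\operatorname{div}(a\nabla X)-\lambda X+f,\qquad G_X=s(1-\theta_j)Y+g,\qquad R_X=-s\theta_jY+h. \tag{3.4}
$$

Let $X\in\mathcal X$ be a solution. Apply Lemma 2.1 to each $w_l^{1/2}X$, and then the product rule with $1_{\{\alpha=l\}}$. The drift of $(w_\alpha X,X)$ is

$$
2\langle F_X,w_jX\rangle+(w_jG_X,G_X)+\int_E\Big[(w_{\psi(j,e)}R_X,R_X)+\big((w_{\psi(j,e)}-w_j)X,\,X+2R_X\big)\Big]\nu(de).
$$

Since $w_j(1-\theta_j)^2+N_j\theta_j^2=\theta_jN_j$, the terms quadratic in $Y$ add up to $s^2(\theta_jN_jY,Y)$. By (3.3), the drift is at most

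$$
-\delta\|\nabla X\|^2-2\lambda\|X\|^2+C\|X\|\,(\|X\|+\|\nabla X\|)+C\|X\|_\lambda\,\mathfrak d+C\mathfrak d^2,
$$

where $\mathfrak d=\|f\|_{*,\lambda}+\|g\|+\|h\|_\nu$. For large $\lambda$ this is at most $-\frac12\min(\delta,1)\|X\|_\lambda^2+C\mathfrak d^2$. The local martingale part has an integrable supremum, so taking expectations gives

$$
\|X\|_{\mathbb V_\lambda}\le C\|D\|_{\mathcal D_\lambda}
$$

uniformly in $s$. Through (3.4), this also bounds $\|X\|_{\mathcal X}$.

For $s=0$, (3.4) is a coercive equation with additive noise. It has a unique solution in $\mathcal X$ for every $D$; see [8], or use [17, Lemma 3.3] for $f\in\mathbb H$ and then density. The method of continuity now gives a unique solution for $s=1$. Take $u=-\theta_{\alpha(t-)}Y$. ∎

The weights come from the following observation. Let $M=(\gamma_j\nu_{jl})$ with $\gamma_j\ge0$ and $\operatorname{spr}M<1$. Put $w=\sum_{n\ge0}M^n\mathbf 1$, so that $w_j=1+\gamma_jN_j$. If numbers $\mathfrak a\ge0$ and $\mathfrak b$ satisfy $\mathfrak b^2\le2(1+\gamma_j)\mathfrak a$, then

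$$
-2\mathfrak a w_j+\theta_jN_j\mathfrak b^2\le2\mathfrak a\theta_j(\gamma_jN_j-w_j)=-2\mathfrak a\theta_j\le-\frac{2\mathfrak a}{1+m\max_l w_l}. \tag{3.5}
$$

***Proof of Theorem 3.1(i).*** Use the constant weights associated with $(\bar\gamma_j\nu_{jl})$. Applying (3.5) pointwise with $\mathfrak a=\nabla\phi\cdot a\nabla\phi$ and $\mathfrak b=\eta\cdot\nabla\phi$ gives (3.3).

Put $L_\lambda(X,u)=L(X,u)+(0,\lambda X,0,0)$. Then

$$
(L_\lambda^0-L_\lambda)(X,u)=(0,\;b\cdot\nabla X+cX+u,\;\rho X,\;\Gamma X),
$$

and (3.2) yields

$$
\|(L_\lambda-L_\lambda^0)(X,u)\|_{\mathcal D_\lambda}\le C\lambda^{-1/2}\big(\|X\|_{\mathbb V_\lambda}+\|u\|_{\mathbb H}\big). \tag{3.6}
$$

By Lemma 3.2 and a Neumann series, $L_\lambda$ is onto for large $\lambda$. So is $L$, because $L(e^{\lambda t}X,e^{\lambda t}u)=e^{\lambda t}L_\lambda(X,u)$. ∎

***Proof of Theorem 3.1(ii).*** *Step 1: frozen coefficients.* For $\mathbf v^0\in\mathcal K$, put $w(k)=(I-M(\mathbf v^0,k))^{-1}\mathbf 1$. These weights are even and homogeneous of degree zero. By compactness they are bounded uniformly in $\mathbf v^0$ and $k$. Plancherel's theorem and (3.5) give (3.3) for the coefficients $(a^0_{\alpha(t-)},\eta^0_{\alpha(t-)})$. Hence Lemma 3.2 applies to them with constants independent of $\mathbf v^0$.

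*Step 2: an adapted partition of unity.* Fix $\varepsilon>0$. Take lattice translates of a smooth compactly supported function on $\mathbb R^{1+d}$ whose squares sum to one. Choose the supports so small that $\mathbf v$ oscillates by at most $\varepsilon$ on each.

In each support that meets $[0,T]\times\mathbb R^d$, choose a point $(t',z')$ with the smallest $t'\in[0,T]$. By continuity, $\mathbf v(t',\cdot,z')\in\mathcal K$ a.s. Split $\Omega$ into finitely many $\mathscr F_{t'}$-measurable events according to the nearest point of a finite $\varepsilon$-net of $\mathcal K$, and multiply the cutoff by their indicators.

After relabelling, we have adapted functions $\chi_n$, smooth in $(t,z)$, and constants $\mathbf v^n\in\mathcal K$ such that

$$
\sum_n\chi_n^2=1,\qquad\sum_n\big(|\partial_t\chi_n|^2+|\nabla\chi_n|^2\big)\le C_\varepsilon,\qquad|\mathbf v-\mathbf v^n|\le2\varepsilon\ \text{ on }\{\chi_n\ne0\}.
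$$

The mutually adjoint maps $\phi\mapsto(\chi_n\phi)_n$ and $(\phi_n)_n\mapsto\sum_n\chi_n\phi_n$ are contractions for the norm of $H$, with $\ell^2$ summation in $n$. For $\lambda\ge C_\varepsilon$ they have norm at most $2$ for $\|\cdot\|_\lambda$, by the Cauchy–Schwarz inequality. By duality the same holds for $\|\cdot\|_{*,\lambda}$.

*Step 3: gluing.* Given $D$, let $(X_n,u_n)$ be the pair furnished by Step 1 for $\mathbf v^n$ and the datum $\chi_nD$. Then

$$
\sum_n\big(\|X_n\|_{\mathbb V_\lambda}^2+\|u_n\|_{\mathbb H}^2\big)\le4C_0^2\|D\|_{\mathcal D_\lambda}^2,
$$

and $(X,u)=\sum_n\chi_n(X_n,u_n)$ converges in $\mathcal X\times\mathbb H$. Write $a^n,\eta^n$ for the frozen coefficients in the regime $\alpha(t-)$. A direct computation gives $L^0_\lambda(X,u)=D+(0,f',g',0)$, where

$$
f'=\sum_n\Big[X_n\partial_t\chi_n-\nabla\chi_n\cdot a^n\nabla X_n+\operatorname{div}\big(\chi_n(a^n-a)\nabla X_n-X_n\,a\nabla\chi_n\big)\Big],
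$$

$$
g'=\sum_n\big[\chi_n(\eta^n-\eta)\cdot\nabla X_n-X_n\,\eta\cdot\nabla\chi_n\big].
$$

The Cauchy–Schwarz inequality in $n$, together with (3.2) and (3.6), gives

$$
\|L_\lambda(X,u)-D\|_{\mathcal D_\lambda}\le\big(C\varepsilon+C'_\varepsilon\lambda^{-1/2}\big)\|D\|_{\mathcal D_\lambda},
$$

with $C$ independent of $\varepsilon$ and $\lambda$. Choose $\varepsilon$ and then $\lambda$ so that the factor is less than one. A Neumann series shows that $L_\lambda$, and hence $L$, is onto. ∎

### 3.3 Necessity

Fix a constant tuple $\mathbf v^0$ with $\Lambda:=\Lambda(\mathbf v^0)\ge1$, and a unit vector $\zeta$ at which the maximum is attained. By the Perron–Frobenius theorem there is a nonzero vector $w\ge0$ with $M(\mathbf v^0,\zeta)w=\Lambda w$. Put $S_+=\{j:w_j>0\}$ and $N_j=\sum_l\nu_{jl}w_l$. Then

$$
\gamma_j(\zeta)N_j=\Lambda w_j>0,\qquad j\in S_+. \tag{3.7}
$$

Take $k\in\mathbb R^d$, $\varepsilon\in[0,1]$, and numbers $\beta_j\in[0,1]$ for $j\in S_+$. We define a complex scalar process $\pi$. It starts at a time $t_0$ from a bounded function of $\alpha(t_0)$ that vanishes off $S_+$. While $j=\alpha(t-)\in S_+$, it solves

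$$
\begin{aligned}
d\pi&=(\mathfrak a_j\pi+\mathrm i\mathfrak b_jq^\pi)\,dt+q^\pi dW+\int_Er^\pi(e)\,\tilde\mu(de,dt),\\
q^\pi&=\mathrm i\beta_j\mathfrak b_j\pi,\qquad r^\pi(e)=-\pi+\frac{w_{\psi(j,e)}}{N_j}\big[(m-1)\pi-(1-\varepsilon)q^\pi\big].
\end{aligned} \tag{3.8}
$$

Here $\mathfrak a_j,\mathfrak b_j$ are computed from $\mathbf v^0$ and $k$. When $\alpha$ leaves $S_+$, the process jumps to zero, and we keep it there. This is a linear equation with bounded coefficients, so $\sup_t|\pi(t)|$ has moments of all orders.

**Lemma 3.3.** *The process $|\pi|$ is independent of $W$, and*

$$
\pi+q^\pi+\int_Er^\pi d\nu=\varepsilon q^\pi. \tag{3.9}
$$

*Suppose that $\mathbb E|\pi(t_0)|^2=1$. There are constants $C,c_0>0$, independent of $k,\varepsilon,t_0$, with the following properties.*

*(a) For $\varepsilon=0$, the $\beta_j$ can be chosen so that $C^{-1}\le\mathbb E|\pi(t)|^2\le C$ for all $k\in\mathbb R\zeta$ and $t\in[t_0,T]$.*

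*(b) If $\sigma:=\Lambda-1+\varepsilon>0$, the $\beta_j$ can be chosen so that*

$$
\mathbb E|\pi(t)|^2\le Ce^{-c_0\sigma|k|^2(t-t_0)},\qquad t\in[t_0,T],
$$

*for all $k$ in an open symmetric cone $\mathcal C_\varepsilon$ containing $\zeta$.*

*Proof.* Identity (3.9) follows from $\int_Ew_{\psi(j,e)}\nu(de)=N_j$. Between jumps, therefore,

$$
d\pi=\big[\mathfrak a_j-\beta_j\mathfrak b_j^2+1+\mathrm i(1-\varepsilon)\beta_j\mathfrak b_j\big]\pi\,dt+\mathrm i\beta_j\mathfrak b_j\pi\,dW,
$$

and so

$$
d|\pi|^2=\big[2\mathfrak a_j-(2\beta_j-\beta_j^2)\mathfrak b_j^2+2\big]|\pi|^2dt.
$$

A jump from $j$ to $l$ multiplies $|\pi|^2$ by $(w_l/N_j)^2\,[(m-1)^2+(1-\varepsilon)^2\beta_j^2\mathfrak b_j^2]$. Thus $|\pi|$ is a function of $\mu$ alone.

For $l\in S_+$, the functions $y_l(t)=w_l^{-1}\mathbb E[|\pi(t)|^21_{\{\alpha(t)=l\}}]$ consequently satisfy

$$
y_l'=\big[2\mathfrak a_l-(2\beta_l-\beta_l^2)\mathfrak b_l^2+2-m\big]y_l+\sum_{j\in S_+}\frac{\nu_{jl}w_lw_j}{N_j^2}\big[(m-1)^2+(1-\varepsilon)^2\beta_j^2\mathfrak b_j^2\big]y_j. \tag{3.10}
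$$

Summing over $l$ gives

$$
\Big(\sum_jy_j\Big)'=\sum_j\Big[Q_j(k)+2-m+(m-1)^2\frac{w_j}{N_j}\Big]y_j, \tag{3.11}
$$

where $Q_j$ is the quadratic form

$$
Q_j(k)=2\mathfrak a_j-\mathfrak b_j^2\Big[2\beta_j-\beta_j^2\Big(1+(1-\varepsilon)^2\frac{w_j}{N_j}\Big)\Big].
$$

The sum $\sum_jy_j$ is comparable to $\mathbb E|\pi|^2$.

Take $\beta_j=\beta_j^*:=N_j/(w_j+N_j)$. By (3.7) we have $\mathfrak b_j^2=2(1+\gamma_j)\mathfrak a_j$ at $k=\zeta$, and

$$
Q_j(\zeta)=-(\Lambda-1)\frac{2\mathfrak a_jw_j}{w_j+N_j}-\varepsilon(2-\varepsilon)(\beta_j^*)^2\mathfrak b_j^2\frac{w_j}{N_j}\le-2c_0(\Lambda-1+\varepsilon)
$$

for some $c_0>0$. Statement (b) follows from (3.11) with

$$
\mathcal C_\varepsilon=\{k:Q_j(k)<-c_0\sigma|k|^2\text{ for all }j\in S_+\}.
$$

For (a), let $\varepsilon=0$. Then $Q_j(\zeta)$ is positive at $\beta_j=0$ and nonpositive at $\beta_j=\beta_j^*$. Choose $\beta_j$ so that it vanishes, and use (3.11) again. ∎

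***Proof of Theorem 3.1(iii).*** *Step 1: a dual estimate.* Let $p\in\mathcal X$, $q=G_p$ and $r=R_p$. Suppose that $p(0)=p(T)=0$ and $p+q+\int_Er\,d\nu=0$. Suppose also that

$$
F_p+A^*p+B^*q+\int_E\Gamma r\,d\nu=\Psi_1+\Psi_0,
$$

where $\Psi_1\in\mathbb V^*$, and $\Psi_0\in\mathbb H$ vanishes outside a time interval $I$.

For $f\in\mathbb V^*$, take $(X,u)$ as in (3.1) with $D=(0,f,0,0)$. In formula (2.1) for $X$ and $p$ the control cancels, leaving

$$
\mathbb E\int_0^T\langle f,p\rangle\,dt=-\mathbb E\int_0^T\langle\Psi_1+\Psi_0,X\rangle\,dt.
$$

For the term with $\Psi_0$ we use $\sup_t\mathbb E\|X(t)\|^2\le C\|f\|_{\mathbb V^*}^2$. Taking the supremum over $\|f\|_{\mathbb V^*}\le1$ gives

$$
\|p\|_{\mathbb V}\le C\big(\|\Psi_1\|_{\mathbb V^*}+|I|^{1/2}\|\Psi_0\|_{\mathbb H}\big). \tag{3.12}
$$

The estimate extends to complex $p$ by taking real and imaginary parts.

*Step 2: test processes.* Let $\mathbf v^0$ be any tuple with $\Lambda(\mathbf v^0)\ge1$. We show that $\mathbf v^0\notin\mathcal K$.

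Let $I=(t_0,t_1)$ with $0<t_0<t_1\le T$. Let $\chi$ be a finite sum of terms $1_F\chi'$, where $F\in\mathscr F_s^W$ and $\chi'\in C_c^\infty((s,t_1)\times\mathbb R^d)$ for some $s\ge t_0$. Such sums are dense among the square-integrable $\mathscr P^W\otimes\mathscr B(\mathbb R^d)$-measurable functions on $I\times\Omega\times\mathbb R^d$.

Take $\pi$ from Lemma 3.3(a) with $k=n\zeta$, $n\ge1$, starting from

$$
\pi(t_0)=1_{\{\alpha(t_0)\in S_+\}}\,\mathbb P(\alpha(t_0)\in S_+)^{-1/2}.
$$

Reachability makes this well defined. Put $e_n(z)=e^{\mathrm in\zeta\cdot z}$ and

$$
(p,q,r)=\chi e_n\,(\pi,q^\pi,r^\pi).
$$

By (3.9), Step 1 applies with $\Psi_0=cp+\rho q+\int_E\Gamma r\,d\nu$. Write $a^0,\eta^0$ for the components of $\mathbf v^0$ in the regime $\alpha(t-)$. The drift in (3.8) cancels the leading terms of $\operatorname{div}(a^0\nabla p-\eta^0q)$, so that

$$
\begin{aligned}
\Psi_1={}&\operatorname{div}\big((a-a^0)\nabla p-(\eta-\eta^0)q-bp\big)\\
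&+e_n\Big[\pi\big(\partial_t\chi+\operatorname{div}(a^0\nabla\chi)+2\mathrm in\,\zeta\cdot a^0\nabla\chi\big)-q^\pi\,\eta^0\cdot\nabla\chi\Big].
\end{aligned} \tag{3.13}
$$

*Step 3: passage to the limit.* We have $|q^\pi|+|r^\pi|\le Cn|\pi|$. Integration by parts gives $\|e_n\phi\|_{V^*}\le Cn^{-1}\|\phi\|_V$. Hence, for fixed $\chi$, the second line of (3.13) stays bounded in $\mathbb V^*$ as $n\to\infty$.

The functions $\chi$ and $\mathbf v$ depend on $W$ only, so they are independent of $|\pi|$. Lemma 3.3(a) therefore gives

$$
\|p\|_{\mathbb V}\ge C^{-1}n\|\chi\|_{\mathbb H}-O(1),\qquad\|\Psi_0\|_{\mathbb H}\le Cn\|\chi\|_{\mathbb H},
$$

$$
\|\Psi_1\|_{\mathbb V^*}\le Cn\big\||\mathbf v-\mathbf v^0|\,\chi\big\|_{\mathbb H}+O(1),
$$

where $C$ does not depend on $n$, $\chi$ or $I$. Insert these bounds in (3.12), divide by $n$, and let $n\to\infty$. We obtain

$$
\|\chi\|_{\mathbb H}\le C_1\big\||\mathbf v-\mathbf v^0|\,\chi\big\|_{\mathbb H}+C_1|I|^{1/2}\|\chi\|_{\mathbb H}.
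$$

If $C_1|I|^{1/2}\le\frac12$, density implies that $|\mathbf v-\mathbf v^0|\ge1/(2C_1)$ a.e. on $I\times\Omega\times\mathbb R^d$. Countably many such intervals cover $(0,T)$, so $\mathbf v^0\notin\mathcal K$. Thus $\Lambda<1$ on the compact set $\mathcal K$, and $\Lambda^*<1$. ∎

## 4 Formulation of the Optimal Control Problem

Without (1.3), a given control need not produce a state. We therefore minimize over controls and states together. Put

$$
\mathcal Z=\mathbb H\times\mathbb H\times L^2(\Omega,\mathscr F_T;H),\qquad\iota(X,u)=(u,X,X(T)).
$$

The cost (1.2) is the squared norm of $\mathcal Z$.

**Definition 4.1.** The set $\mathcal A(\xi)$ of *admissible triples* $Z=(u,X,X_T)$ is the closure in $\mathcal Z$ of

$$
\{\iota(X,u):L(X,u)=(\xi,0,0,0)\}.
$$

Taking the closure does not change the infimum of $J$. Under (1.3) the state depends continuously on the control, so the set is already closed and we recover the problem of [17].

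The closure has a direct description when $a,b,\eta$ are Lipschitz in $z$, uniformly in $(t,\omega)$. In that case $A:H\to H^{-2}$ and $B:H\to H^{-1}$ are uniformly bounded. Call $(u,X,X_T)\in\mathcal Z$ a *weak triple* if the $H^{-2}$-valued process obtained by integrating the right side of (1.1) from $\xi$ equals $X$ a.e. and equals $X_T$ at time $T$.

**Lemma 4.1.** *Let $a,b,\eta$ be uniformly Lipschitz in $z$. Every admissible triple is a weak triple. If the system is solvable by control, every weak triple is admissible.*

*Proof.* The weak triples form a closed set, which gives the first assertion.

Let $Z=(u,X,X_T)$ be a weak triple, and let $\Pi_\varepsilon$ denote spatial mollification. Then $\Pi_\varepsilon X\in\mathcal X$, $\iota(\Pi_\varepsilon X,\Pi_\varepsilon u)\to Z$, and

$$
L(\Pi_\varepsilon X,\Pi_\varepsilon u)=\big(\Pi_\varepsilon\xi,\;[\Pi_\varepsilon,A]X,\;[\Pi_\varepsilon,B]X,\;[\Pi_\varepsilon,\Gamma]X\big). \tag{4.1}
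$$

Friedrichs' lemma states that, for a bounded Lipschitz function $v$, the commutators $[\Pi_\varepsilon,v\partial_i]$ have norm at most $C\operatorname{Lip}(v)$ on $H$ and tend strongly to zero. For bounded $v$, the commutators $[\Pi_\varepsilon,v]$ also tend strongly to zero. By dominated convergence, (4.1) tends to $(\xi,0,0,0)$ in $\mathcal D$.

By (3.1), the error can be removed by adding a pair that tends to zero in $\mathcal X\times\mathbb H$. Hence $Z\in\mathcal A(\xi)$. ∎

**Problem 4.2.** Given $\xi\in H$, minimize $J(Z)=\|Z\|_{\mathcal Z}^2$ over $\mathcal A(\xi)$.

## 5 Maximum Principle and Verification Theorem

The adjoint equation of a triple $\bar Z=(\bar u,\bar X,\bar X_T)$ is

$$
dp=-\Big[A^*p+B^*q+\int_E\Gamma r\,d\nu+2\bar X\Big]dt+q\,dW+\int_Er\,\tilde\mu(de,dt),\qquad p(T)=2\bar X_T. \tag{5.1}
$$

A solution means $p\in\mathcal X$ with $(q,r)=(G_p,R_p)$. The usual existence theorems for (5.1) are not available here, so we obtain the solution as a Lagrange multiplier.

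**Theorem 5.1 (Maximum Principle).** *Let the system be solvable by control. For every $\xi\in H$, Problem 4.2 has a unique solution $\bar Z$. There is exactly one solution of (5.1) that also satisfies (1.4), and*

$$
\|\bar Z\|_{\mathcal Z}+\|p\|_{\mathcal X}\le C\|\xi\|.
$$

*Proof.* The set $\mathcal A(\xi)$ is nonempty, closed and affine. It has a unique element $\bar Z$ of least norm, and $\|\bar Z\|_{\mathcal Z}\le C\|\xi\|$ by (3.1).

The bounded functional $(X,u)\mapsto2(\bar Z,\iota(X,u))_{\mathcal Z}$ vanishes on $\ker L$. By (3.1) there is a unique $(p_0,p,q,r)\in\mathcal D^*=H\times\mathbb V\times\mathbb H\times\mathbb H_\nu$, of norm at most $C\|\xi\|$, such that

$$
2(\bar Z,\iota(X,u))_{\mathcal Z}=\big\langle(p_0,p,q,r),L(X,u)\big\rangle\qquad\text{on }\mathcal X\times\mathbb H. \tag{5.2}
$$

Taking $X=0$ gives (1.4). Let $\Psi\in\mathbb V^*$ denote the bracket in (5.1). Taking $u=0$ gives

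$$
\big\langle(p_0,p,q,r),\partial X\big\rangle=2\,\mathbb E(\bar X_T,X(T))+\mathbb E\int_0^T\langle\Psi,X\rangle\,dt. \tag{5.3}
$$

Define the $V^*$-valued process

$$
p'(t)=\mathbb E\Big[2\bar X_T+\int_t^T\Psi\,ds\,\Big|\,\mathscr F_t\Big].
$$

The martingale representation theorem gives square-integrable $V^*$-valued processes $q',r'$ with $dp'=-\Psi\,dt+q'dW+\int_Er'\tilde\mu(de,dt)$.

Let $X(t)=x(t)\phi$, where $\phi\in V$ and $x$ is a real Itô process with an arbitrary initial value and arbitrary square-integrable integrands. The scalar product rule shows that $(p'(0),p',q',r')$ also satisfies (5.3) for such $X$. It therefore coincides with $(p_0,p,q,r)$. Thus $p\in\mathcal X$ solves (5.1) and obeys the stated bound.

Conversely, if $p\in\mathcal X$ satisfies (5.1) and (1.4), then (2.1) gives (5.2) with $p_0=p(0)$. Since $L$ is onto, this determines $(p,q,r)$. ∎

**Theorem 5.2 (Verification Theorem).** *Let $\bar Z\in\mathcal A(\xi)$, and suppose that (5.1) has a solution satisfying (1.4). Then $\bar Z$ is optimal, and $J(\bar Z)=\frac12(p(0),\xi)$.*

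*Proof.* As above, (2.1) gives (5.2) with $p_0=p(0)$. Passing to the closure, we get $2(\bar Z,Z)_{\mathcal Z}=(p(0),\xi)$ for every $Z\in\mathcal A(\xi)$, including $Z=\bar Z$. Hence $J(Z)=J(\bar Z)+\|Z-\bar Z\|_{\mathcal Z}^2$. ∎

## 6 Lower Bound for the Cost

Theorem 3.1(iii) concerns energy solutions with arbitrary forcing. For the following model, the same threshold governs the unforced problem, even in the class of weak triples.

**Assumption 6.1.** Assumption 3.2 holds with a constant tuple $\mathbf v$, and $b=c=\rho=\Gamma=0$.

**Theorem 6.1.** *Under Assumption 6.1, a weak triple exists for every $\xi\in H$ and every initial regime if and only if $\Lambda(\mathbf v)<1$.*

*More precisely, let $\Lambda(\mathbf v)\ge1$, let $S_+$ be as in Section 3.3 with $\mathbf v^0=\mathbf v$, and let $\alpha(0)\in S_+$.*

*(i) If $\Lambda(\mathbf v)>1$, there are $c_1>0$ and a nonempty open symmetric cone $\mathcal C$ such that every weak triple satisfies*

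$$
\mathbb E\|X_T\|^2\ge c_1\int_{\mathcal C}e^{c_1|k|^2}|\hat\xi(k)|^2dk. \tag{6.1}
$$

*In particular, no nonzero compactly supported $\xi\in H$ admits a weak triple.*

*(ii) If $\Lambda(\mathbf v)=1$, some $\xi\in H$ admits no weak triple.*

*Proof.* Existence for $\Lambda(\mathbf v)<1$ follows from Theorem 3.1(ii). It remains to prove (i) and (ii).

Let $(u,X,X_T)$ be a weak triple. By the stochastic Fubini theorem, for a.e. $k$ the Fourier transforms are square integrable and solve

$$
d\hat X=(-\mathfrak a_j\hat X+\hat u)\,dt+(\mathrm i\mathfrak b_j\hat X+\hat u)\,dW+\int_E\hat u\,\tilde\mu(de,dt),\qquad j=\alpha(t-), \tag{6.2}
$$

with initial value $\hat\xi(k)$ and terminal value $\hat X_T(k)$.

Take $\pi$ from Lemma 3.3(b) with $t_0=0$ and $\pi(0)=1$. In the drift of $\hat X\,\overline\pi$ the terms containing $\hat X$ cancel. By (3.9),

$$
\mathbb E\big[\hat X_T\,\overline{\pi(T)}\big]=\hat\xi+\varepsilon\,\mathbb E\int_0^T\hat u\,\overline{q^\pi}\,dt.
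$$

For $k\in\mathcal C_\varepsilon$ we have $\mathbb E\int_0^T|q^\pi|^2dt\le C/\sigma$, because $|q^\pi|\le K|k||\pi|$. Hence, for a.e. $k\in\mathcal C_\varepsilon$,

$$
|\hat\xi(k)|^2\le Ce^{-c_0\sigma T|k|^2}\,\mathbb E|\hat X_T(k)|^2+\frac{C\varepsilon^2}{\sigma}\,\mathbb E\int_0^T|\hat u(t,k)|^2dt. \tag{6.3}
$$

(i) Take $\varepsilon=0$ in (6.3) and integrate over $\mathcal C=\mathcal C_0$ to obtain (6.1).

Now let $\xi$ have compact support and admit a weak triple. Since $\hat\xi$ is bounded, (6.1) gives

$$
\int_{\mathbb R}e^{c_1s^2}|\hat\xi(s\zeta')|^2ds<\infty
$$

for a.e. unit vector $\zeta'\in\mathcal C$. The function $s\mapsto\hat\xi(s\zeta')$ is the Fourier transform of a compactly supported function on the line, obtained by integrating $\xi$ over hyperplanes. The bound makes that function real analytic, so it is zero. The entire function $\hat\xi$ therefore vanishes on $\mathcal C$, and $\xi=0$.

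(ii) Here $\sigma=\varepsilon$. Put $\varepsilon_n=4^{-n}$. Choose disjoint bounded symmetric sets $U_n\subset\mathcal C_{\varepsilon_n}$ of positive measure on which $e^{-c_0\varepsilon_nT|k|^2}\le\varepsilon_n$. Define a real $\xi\in H$ by

$$
\hat\xi=\sum_{n\ge1}2^{-n}|U_n|^{-1/2}1_{U_n}.
$$

By (6.3), each $U_n$ would contribute at least $1/C$ to the cost of a weak triple. This is impossible. ∎

## 7 Applications

In this section $m>0$ and $b=c=\rho=\Gamma=0$.

**Example 7.1 (One regime).** Let $d=1$ and $a=1$, and let $\eta$ be constant. Condition (1.3) requires $\eta^2<2$. By Theorems 5.1 and 6.1, the control problem is solvable for all $\xi\in L^2(\mathbb R)$ exactly when

$$
\eta^2<2+\frac2m,
$$

and then (1.4) holds. For $u=0$, equation (6.2) gives $|\hat X_T(k)|^2=e^{(\eta^2-2)k^2T}|\hat\xi(k)|^2$. So when $\eta^2>2$, the zero control is inadmissible for every nonzero compactly supported $\xi$.

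**Example 7.2 (Switching at the jumps).** Let two regimes be exchanged at every jump, so that $\nu_{12}=\nu_{21}=m$. Then

$$
\Lambda=m\max_{|k|=1}\sqrt{\gamma_1(k)\gamma_2(k)}.
$$

If $\eta_2\eta_2^*\le2a_2$, then $\Lambda=0$, and $\eta_1$ may be arbitrarily large.

There is a gain even when neither regime satisfies (1.5). Take $d=2$, $a_1=a_2=I$, $\eta_1=(\tau,0)$ and $\eta_2=(0,\tau)$. Where $\gamma_1$ and $\gamma_2$ are both positive, their sum is $\tau^2/2-2$, so $\Lambda=m(\tau^2/4-1)^+$. The system is therefore solvable by control exactly when

$$
\tau^2<4+\frac4m.
$$

If $\eta$ switches between the same two vectors by any $\mathscr P^W$-measurable rule, the one-regime criterion applies instead, and the exact range is $\tau^2<2+2/m$.

**Example 7.3 (Continuity is needed in Theorem 3.1(ii)).** Keep the two exchanging regimes. Let $d=1$, $a_1=a_2=1$, $\tau^2=4+4/m$, and

$$
\eta_1(t)=\tau1_O(t),\qquad\eta_2(t)=\tau(1-1_O(t)),
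$$

where $O\subset[0,T]$ is a Borel set. Then $\Lambda^*=0$. We choose $O$ so that the system is not solvable by control.

Fix disjoint open intervals $I_n\subset(0,T)$ and functions $\chi_n\in C_c^\infty(I_n\times\mathbb R)$ of unit $L^2$ norm. On $I_n$, define $\pi$ by (3.8) with initial value $1$ and

$$
w=(1,1),\qquad N_j=m,\qquad\varepsilon=0,\qquad\beta_j=\frac m{1+m},\qquad\mathfrak b_j=k\eta_j(t).
$$

Identities (3.9)–(3.11) remain valid. The coefficients of the linear system (3.10) are affine in $1_O$. When $1_O$ is replaced there by $\frac12$, we get $Q_1=Q_2=0$ and $(y_1+y_2)'=(y_1+y_2)/m$.

Solutions of a linear differential system converge uniformly when its coefficients converge weak-* in $L^\infty$. So, for a given $k>0$, we can let $O\cap I_n$ consist of alternate cells of a sufficiently fine uniform partition and obtain

$$
\tfrac12\le\mathbb E|\pi(t)|^2\le2e^{T/m},\qquad t\in I_n.
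$$

For $p=\chi_ne^{\mathrm ikz}\pi$, we have $\Psi_0=0$, and only the second line of (3.13) remains, with $\eta$ in place of $\eta^0$. Hence

$$
\|p\|_{\mathbb V}\ge k/2-C_n,\qquad\|\Psi_1\|_{\mathbb V^*}\le C_n,
$$

with $C_n$ independent of $k$ and of the chosen partition. Choose $k=2(n+1)C_n$ first, and then $O\cap I_n$. This violates (3.12) as $n\to\infty$.

Our last result shows that the closure in Definition 4.1 cannot be avoided. The adjoint process always keeps one spatial derivative by Theorem 5.1, but the optimal state can lose exactly half of one.

**Proposition 7.4.** *Let $d\ge2$, and let there be one regime with constant $a,\eta$. Suppose that (1.5) holds and that $2a-\eta\eta^*$ is not positive definite. Then the optimal state belongs to $L^2(\Omega\times[0,T];H^{1/2})$ for every $\xi\in H$. For each $s>1/2$, there is $\xi\in H$ for which it does not belong to $L^2(\Omega\times[0,T];H^s)$.*

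*Proof.* For each $k$, let $P$ solve

$$
P'=1+(\mathfrak b^2-2\mathfrak a)P-\frac{(1+\mathfrak b^2)P^2}{1+(1+m)P},\qquad P(0)=1.
$$

The right side equals $1$ at $P=0$. Using (1.5) and

$$
\frac{P^2}{1+(1+m)P}\ge\frac P{1+m}-\frac1{(1+m)^2},
$$

we see that it is at most $(1+|k|^2)(C-C^{-1}P)$. Hence $0<P\le C$ uniformly in $k$. As the solution of an autonomous scalar equation, $P$ is monotone.

Put

$$
\Theta(t)=-\frac{(1+\mathrm i\mathfrak b)\,P(T-t)}{1+(1+m)P(T-t)}.
$$

Itô's formula for $P(T-t)|\hat X|^2$ along (6.2) shows that the cost at frequency $k$ equals

$$
P(T)|\hat\xi|^2+\mathbb E\int_0^T\big(1+(1+m)P(T-t)\big)\,|\hat u-\Theta\hat X|^2dt.
$$

The feedback $\hat u=\Theta\hat X$ thus defines a weak triple of least cost. By Lemma 4.1 it is the optimal triple. For this triple, write

$$
\mathbb E\int_0^T|\hat X|^2dt=\mathcal M(k)|\hat\xi(k)|^2.
$$

The function $\mathcal M$ is continuous and even, and

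$$
\mathcal M(k)\le\frac{P(T)}{1+\min_t|\Theta(t)|^2}\le C.
$$

If $\mathfrak b^2\le\mathfrak a$, then $P'\le1-\mathfrak aP$, so $\mathcal M(k)\le C|k|^{-2}$. Otherwise $|\mathfrak b|\ge\sqrt\kappa|k|$. Monotonicity gives $P\ge\min(1,P(T))\ge C^{-1}P(T)$ on $[0,T]$, and hence $|\Theta|\ge C^{-1}|k|P(T)$. It follows that $\mathcal M(k)\le C|k|^{-1}$. This proves the first assertion.

Since $d\ge2$, the unit sphere is connected and contains a vector orthogonal to $\eta$. It also contains a vector with $\mathfrak b^2\ge2\mathfrak a$. So there is a ray on which $\mathfrak b^2=2\mathfrak a$. On that ray $P'\le1-c_2^2|k|^2P^2$ for some $c_2>0$, and comparison gives

$$
P(t)\le\frac{\coth(c_2|k|t)}{c_2|k|}.
$$

For $|k|\ge1$ and $t\le T/2$ we therefore have $|\Theta(t)|\le C$, and

$$
\frac d{dt}\mathbb E|\hat X|^2=\big[2\operatorname{Re}\big((1-\mathrm i\mathfrak b)\Theta\big)+(1+m)|\Theta|^2\big]\,\mathbb E|\hat X|^2\ge-C|k|\,\mathbb E|\hat X|^2.
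$$

Thus $\mathcal M(k)\ge C^{-1}|k|^{-1}$ on this part of the ray. By continuity, $|k|^{2s}\mathcal M(k)$ is essentially unbounded when $s>1/2$. Hence $\int|k|^{2s}\mathcal M(k)|\hat\xi(k)|^2dk=\infty$ for some real $\xi\in H$. ∎
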